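# The Asymptotic Minimax Constant for Estimating the Pseudo-Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine to first order the trajectory length needed to estimate the pseudo-spectral gap with relative error $\varepsilon$, over ergodic chains on $d$ states with stationary minimum at least $p\le 1/(d+1)$ and gap at least $g$. For each fixed $g\in(0,1)$, as $d\to\infty$ and $\varepsilon\to0$, this length is asymptotic to
$$N=\frac{2(1-g)^{3/2}}{1+\sqrt{1-g}}\cdot\frac{\log d}{pg\varepsilon^2}.$$
The lower bound uses only reversible chains, so nonreversibility has no first-order cost. From a stationary start, the known lagged plug-in statistic needs $(4+o(1))N$ transitions, and a deterministic multiple of it needs $(1+o(1))N$. The formula also holds as $g\to1$, provided $\varepsilon=o(1-g)$ and $pd=o(\sqrt{1-g})$. In that regime we construct a chain on which the plug-in statistic loses a factor $d^{1/2-o(1)}$. We attain $N$ there with a product of random matrices evaluated at complex step sizes.

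## 1 Introduction

Paulin's pseudo-spectral gap [11] sets the effective sample size in concentration inequalities for nonreversible Markov chains. To use these inequalities with an unknown chain, one has to learn the gap from the observed path. We ask how long that path must be, including the leading constant.

Hsu et al. [6] treated reversible chains. Their lower bounds include one of order $d\log d/\gamma$ for gap $\gamma$, at constant accuracy and stationary minimum of order $1/d$. Wolfer and Kontorovich [14, 15] extended the theory to the pseudo-spectral gap. The closest work is [10], which we take as our starting point. For stationary minimum at least $p$ and gap at least $g$, with $g\le1/8$, it places the minimax length between
$$\frac{1}{2048\,pg\varepsilon^2}\qquad\text{and}\qquad\left\lceil\frac{73728}{pg\varepsilon^2}\log\frac{24d}{pg}\right\rceil .$$
It also observes that a lower bound of this form must fail near $g=1$.

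We show exactly how far these bounds can be improved on large state spaces. For fixed $g\le1/8$ and small $\varepsilon$, the correct logarithm is $\log d$, and the correct constant is an explicit number between $0.84$ and $1$. Near $g=1$, for sufficiently small $p$ and $\varepsilon$, the constant vanishes like $2(1-g)^{3/2}$.

The lower bound hides one state with a slightly larger holding probability among $d-1$ rare states. Its proof uses the truncated second moment method of sparse detection [8]. The main work is to show that no chain is harder, whatever its geometry and whichever lag attains its gap.

For fixed $g$, we write the empirical error as the average of a forward and a backward martingale. Near a leading singular pair, the sum of their variances is asymptotically no larger than it is for a single holding probability. We then reduce the upper deviation to $O(d)$ test vectors. This step uses the dilation viewpoint of [15], and the idea from sparse random matrix theory that extreme eigenvalues come from localized configurations [1, 3].

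Near $g=1$, the plug-in statistic is spoiled by terms in which an observation is multiplied by itself. We avoid such terms by using each observation once in an ordered matrix product. Ordered products give unbiased spectral moments in [9], and their concentration is studied in [7]. To extract an eigenvalue with the sharp constant we use Hirschman's form of the three-lines theorem [5], which was applied to matrix products in [12].

We follow the notation of [10]. Let $P$ be an irreducible aperiodic transition matrix on $[d]$, with stationary law $\pi$ and $\pi_\star=\min_x\pi_x$. Put $D_\pi=\operatorname{diag}(\pi)$ and
$$\rho_k=\sigma_2(D_\pi^{1/2}P^kD_\pi^{-1/2}),\qquad \gamma=\gamma_{\rm ps}(P)=\max_{k\ge1}\frac{1-\rho_k^2}{k}.$$
The maximum is attained at $k=1$ if $P$ is reversible or if $\gamma>1/2$. The class $\mathcal C(d,p,g)$ consists of the chains with $\pi_\star\ge p$ and $\gamma\ge g$.

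An estimate $\hat\gamma$ *succeeds* if $|\hat\gamma-\gamma|\le\varepsilon\gamma$. Let $n^*(d,p,g,\varepsilon)$ be the least $n$ for which some function of $X_0,\dots,X_n$ succeeds with probability at least $2/3$, for every chain in the class and every initial state. The function may depend on $d,p,g,\varepsilon$. Write
$$s=\sqrt{1-g},\qquad N=\frac{2s^3}{1+s}\cdot\frac{\log d}{pg\varepsilon^2}.\tag{1}$$

All limits are taken as $d\to\infty$, with $0<p\le1/(d+1)$, in one of two regimes:

- **(A)** $g\in(0,1)$ is fixed and $\varepsilon\to0$.
- **(B)** $g\to1$, $\varepsilon=o(1-g)$, and $pd=o(\sqrt{1-g})$.

In (A), no other relation between $p$, $\varepsilon$ and $d$ is assumed. In both regimes $pN/\log d\to\infty$. "With high probability" means with probability tending to one, uniformly over the chains under consideration.

**Theorem 1 (Minimax constant).** *In each of the regimes (A) and (B),*
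$$n^*(d,p,g,\varepsilon)=(1+o(1))N.$$
*More precisely, let $n\sim aN$ with $a>0$ fixed. If $a>1$, some estimator succeeds with high probability on $\mathcal C(d,p,g)$, from every initial state. If $a<1$, every estimator has worst-case success probability at most $1/2+o(1)$, even on the reversible members of the class.*

Let $\hat\gamma_n$ be the statistic of [10], recalled in Section 2.

**Theorem 2 (The plug-in statistic).** *Suppose that the trajectory is stationary.*

*(i) In regime (A), let $n\sim aN$. If $a>1$, then $(1+\varepsilon/\sqrt a)\hat\gamma_n$ succeeds with high probability on $\mathcal C(d,p,g)$. If $a>4$, so does $\hat\gamma_n$.*

*(ii) In regime (A), let $n\sim aN$ with $0<a<4$. The class contains a reversible chain on which $\hat\gamma_n$ fails with high probability.*

*(iii) Let $p=d^{-2}$, $g=1-1/(4d)$ and $\varepsilon=1/(d\log d)$. These parameters satisfy (B), and $N\sim\frac14d^{5/2}\log^3d$. The class contains a chain on which $\hat\gamma_n$ fails with high probability whenever $N\le n\le d^3$.*

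The results are asymptotic, and they make no claim of uniformity as $g\to0$. The condition $p\le1/(d+1)$ leaves room to perturb the stationary law in the lower bound. Unlike those in [10], our hard chains have slightly different stationary laws.

Section 2 collects the tools. Sections 3 and 4 prove the upper bounds in regimes (A) and (B), and Section 5 proves the lower bound. Appendix A gives the two examples in Theorem 2.

## 2 The statistic and the concentration inputs

For a path $Y_0,\dots,Y_m$, let $C_{xy}$ count the steps from $x$ to $y$, and let $r,c$ be the row and column sums of $C$. Put
$$\hat L=\operatorname{diag}(r)^{-1/2}\,C\,\operatorname{diag}(c)^{-1/2}.$$
Let $\hat L_k$ be this matrix for $Y_t=X_{tk}$ and $m=\lfloor n/k\rfloor$. Then
$$\hat\gamma_n=\max_{1\le k\le n}\frac{1-\sigma_2(\hat L_k)^2}{k},$$
where a lag with a vanishing row or column sum contributes zero.

We use three facts from [10, Section 2 and (27)]. First, $\hat L$ has norm one and maps $\sqrt c$ to $\sqrt r$, so lag $k$ contributes at most $1/k$. Second, $\gamma_{\rm ps}(P^k)\ge\gamma/4$ for all $k$. Third, $\rho_t^2\le e^{1-\gamma t}$.

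By the third fact, the law of $X_t$ is within $p^{-1/2}e^{(1-gt)/2}$ of $\pi$ in total variation. This is $o(1)$ at $t=\lceil1/p\rceil=o(N)$. After discarding that many steps, we may therefore prove the upper bounds for stationary trajectories.

Paulin's Bernstein inequality [11], in the form [10, (10)], states the following. For a stationary chain with gap at least $g_0\ge1/m$, and $0<\theta\le1$,
$$\mathbb P(|r_x-m\pi_x|>\theta m\pi_x)\le2\exp(-\theta^2m\pi_xg_0/36).\tag{2}$$
The same holds for $c_x$. Suppose that $g_0$ is fixed, $\pi_\star\ge p$, and $\eta=\sqrt{\log d/(mp)}\to0$. With $K=\sqrt{72/g_0}$, it follows that with high probability
$$\left|\frac{r_x}{m\pi_x}-1\right|\le K\eta,\qquad\left|\frac{c_x}{m\pi_x}-1\right|\le K\eta\qquad\text{for all }x.\tag{3}$$

Let $Z_t$ be $D\times D$ martingale differences with $\|Z_t\|\le R$. Let $V$ be the larger of the norms of the two predictable variations, formed from $Z_tZ_t^T$ and $Z_t^TZ_t$. Freedman's inequality [13, Corollary 1.3], which includes the scalar case $D=1$, gives
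$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge u,\ V\le v\Big)\le2D\exp\left(-\frac{u^2}{2(v+Ru/3)}\right).\tag{4}$$

For a $d\times d$ matrix $\Xi$ with independent entries $\Xi_{xy}\sim\mathcal N(0,\sigma_{xy}^2)$, Bandeira and van Handel [2, Theorem 3.1] prove that
$$\mathbb E\|\Xi\|=O\Big(\max_x\big(\textstyle\sum_y\sigma_{xy}^2\big)^{1/2}+\max_y\big(\sum_x\sigma_{xy}^2\big)^{1/2}+\max_{x,y}\sigma_{xy}\sqrt{\log d}\Big).\tag{5}$$

We also use the classical *successor lists* [4]. Extend a path of an ergodic chain $Q$ indefinitely, and record, for each $x$, the states that follow the successive visits to $x$. All entries of all the lists are independent, and those in list $x$ have law $Q(x,\cdot)$.

Finally, $\mathcal D(B)=\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ denotes the symmetric dilation. Its largest eigenvalue is $\|B\|$.

## 3 Sharp deviation of the empirical singular value

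Throughout this section, $Y_0,\dots,Y_m$ is a stationary path of a chain $Q\in\mathcal C(d,p,g_0)$, where $g_0>0$ is fixed and $\eta=\sqrt{\log d/(mp)}\to0$. Write $L=D_\pi^{1/2}QD_\pi^{-1/2}$ and $\rho=\sigma_2(L)$, and let $Q^*$ be the time reversal.

**Proposition 1.** *For every fixed $\beta>0$, with high probability,*
$$-\beta\eta\le\sigma_2(\hat L)-\rho\le\big(\sqrt{2\rho(1-\rho)}+\beta\big)\eta .$$

We begin by linearizing $\hat L$. Define
$$W^+_{xy}=\frac{C_{xy}-r_xQ_{xy}}{m\sqrt{\pi_x\pi_y}},\qquad W^-_{xy}=\frac{C_{xy}-c_yQ^*_{yx}}{m\sqrt{\pi_x\pi_y}},\qquad W=\frac{W^++W^-}{2}.$$
The reversed path is a stationary $Q^*$-chain, and its matrix $W^+$ is $(W^-)^T$. Each estimate for $W^+$ therefore has a counterpart for $W^-$. We never need independence between the two.

The matrix $W^+$ is a sum of martingale differences. A step from $x$ to $y$ contributes
$$\frac1m\,\frac{e_x}{\sqrt{\pi_x}}\Big(\frac{e_y}{\sqrt{\pi_y}}-\sum_zQ_{xz}\frac{e_z}{\sqrt{\pi_z}}\Big)^T,\tag{6}$$
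which has norm at most $2/(mp)$. The array
$$\frac{Q_{xy}}{\pi_y}=\frac{Q^*_{yx}}{\pi_x}=\frac{L_{xy}}{\sqrt{\pi_x\pi_y}}\tag{7}$$
has all row and column sums at most $1/p$. Consequently, if a predictable selection of steps contains at most $\kappa m\pi_x$ departures from each $x$, both of its predictable variations are at most $\kappa/(mp)$. When this count holds with high probability, (4) shows that the selected terms have a sum of norm
$$O(\sqrt\kappa\,\eta+\eta^2)\tag{8}$$
with high probability. In particular, (3) gives $\|W^\pm\|=O(\eta)$.

Put $R_x=r_x/(m\pi_x)$ and $R'_y=c_y/(m\pi_y)$. By the definitions,
$$\hat L_{xy}=\frac{W_{xy}}{\sqrt{R_xR'_y}}+\frac{R_x+R'_y}{2\sqrt{R_xR'_y}}\,L_{xy}.$$
On (3), the coefficient of $L_{xy}$ is $1+O(\eta^2)$. Since $L$ is entrywise nonnegative and has norm one, with high probability
$$\|\hat L-L-W\|=O(\eta^2).\tag{9}$$

At the scale $\eta$, the matrix $W$ is carried by a sparse random set. To state this, identify $[2d]$ with two copies of the state space. Given $\alpha\in(0,1)$, call a vertex *light* if its state has stationary mass at most $\alpha^{-4}p$.

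**Lemma 1 (Sparse approximation).** *Fix $\alpha\in(0,1)$. There are a deterministic graph $G$ on the light vertices with degrees at most $\alpha^{-4}$, a random set $T$ of light vertices, and a random symmetric matrix $A$ supported on the edges of $G[T]$, such that*
$$\|\mathcal D(W)/\eta-A\|\le3\alpha$$
*with probability $1-O(\alpha)-o(1)$. Moreover, for some $c_\alpha>0$ and all large $d$, every set $U$ satisfies $\mathbb P(U\subseteq T)\le d^{-c_\alpha|U|}$.*

*Proof.* Let $\tilde W^+$ be the sum of (6) over the first $\lfloor(1-K\eta)m\pi_x\rfloor$ entries of each successor list $x$. Its rows are independent. On (3), the difference $W^+-\tilde W^+$ comes from a predictable selection with $\kappa=O(\eta)$. By (8), its norm is $o(\eta)$ with high probability. Define $\tilde W^-$ in the same way from the reversed chain. Its columns are independent.

Call $(x,y)$ *strong* if the quantity (7) exceeds $\alpha^4/p$. Then $Q_{xy}>\alpha^4$, $Q^*_{yx}>\alpha^4$, and both states are light. The graph $G$ joins $x$ to $d+y$ for each strong pair, so it has the stated degree bound.

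Consider first the restriction of $\tilde W^+$ to the pairs that are not strong. It is a centered sum of independent matrices, each of which has at most one nonzero entry before centering. By Gaussian symmetrization, its expected norm is at most $\sqrt{2\pi}\,\mathbb E\|\Xi\|$. Here, given the lists, $\Xi$ has independent centered Gaussian entries. The variance $\sigma^2_{xy}$ is zero for strong pairs, and otherwise is the retained count of $(x,y)$ divided by $m^2\pi_x\pi_y$.

Each row sum, column sum and entry of $(\sigma_{xy}^2)$ is a sum of independent variables in $[0,(mp)^{-2}]$. By (7), the respective means are at most $1/(mp)$, $1/(mp)$ and $\alpha^4/(mp)$. The exponential moment bound shows that the maximum of $D$ such sums, with means at most $\mu$, has expectation at most $2\mu+(mp)^{-2}\log D$. Hence (5) gives
$$\mathbb E\|\Xi\|=O\big((mp)^{-1/2}+(\alpha^2+\eta)\eta\big)=(O(\alpha^2)+o(1))\eta .$$
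By Markov's inequality, this part of $\tilde W^+$ has norm at most $\alpha\eta$ with probability $1-O(\alpha)-o(1)$.

Call a strong entry *large* if its absolute value exceeds $\alpha^5\eta$. The other strong entries form a matrix of norm at most $\alpha\eta$, by the degree bound. Let $A^\pm$ consist of the large entries of $\tilde W^\pm$. Set $A=\mathcal D(A^++A^-)/(2\eta)$, and let $T$ be the set of endpoints of large entries. This proves the approximation.

By Bernstein's inequality, a given entry is large with probability at most $2d^{-\alpha^{10}/3}$. If $U\subseteq T$, then at least $|U|/4$ edges meeting $U$ are large in the same one of $\tilde W^\pm$. They contain a matching of size at least $\alpha^4|U|/8$. The entries of either matrix along a matching are independent, and at most $\alpha^{-4}|U|$ edges meet $U$. Thus
$$\mathbb P(U\subseteq T)\le2^{1+\alpha^{-4}|U|}\big(2d^{-\alpha^{10}/3}\big)^{\alpha^4|U|/8},$$
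which gives the last assertion. $\square$

*Proof of Proposition 1.* By (9), it suffices to consider $\sigma_2(L+W)$. For deterministic unit vectors $u,v$, formula (6) gives
$$\mathbb E(u^TW^\pm v)^2\le\frac1{mp}=o(\eta^2).$$
Compressing $L+W$ to the first two left and right singular vectors of $L$ proves the lower estimate. The upper estimate takes three steps.

*Reduction to the top of the spectrum.* Let $M=L-\sqrt\pi\sqrt\pi^{\,T}$ and $S=\mathcal D(M)$, so that $\|S\|=\rho$. Fix an integer $j\ge2$ and put
$$\theta=2/j,\qquad E=\big(I+(S-\rho I)/2\big)^j,\qquad\Gamma=E^2 .$$
The spectral theorem gives
$$0\preceq E\preceq I,\qquad\|(S-\rho I)E\|\le\theta,\qquad(I-E)^2\preceq\tfrac j2(\rho I-S).$$
A unit top eigenvector $\phi$ of $S+\mathcal D(W)$ satisfies $\phi^T(\rho I-S)\phi\le2\|W\|$. Hence $\|\phi-E\phi\|=o(1)$ with high probability, and
$$\sigma_2(L+W)\le\|M+W\|\le\rho+\lambda_{\max}(E\,\mathcal D(W)E)+o(\eta).\tag{10}$$

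*Reduction to $O(d)$ vectors.* Apply Lemma 1. Choose an integer $\ell\ge2/c_\alpha$ and set $\omega=\alpha^4/(2\ell)$.

For $w=(\sqrt\pi,\sqrt\pi)$, we have $|S|w\le2w$ entrywise, and so $|\Gamma|w\le4^jw$. Every light vertex $x$ therefore satisfies $\sum_y|\Gamma_{xy}|\le4^j\alpha^{-2}$. Enlarge $G$ to $G'$ by joining light vertices with $|\Gamma_{xy}|>\omega$. The degrees of $G'$ are bounded independently of $d$, so it has $O(d)$ connected sets of size at most $\ell$. Each set of size $\ell$ lies in $T$ with probability at most $d^{-2}$. With high probability, all components $B$ of $G'[T]$ thus have fewer than $\ell$ vertices.

Fix a light vertex $x$ and let $b_y=|\Gamma_{xy}|\mathbf 1\{|\Gamma_{xy}|\le\omega\}$. If $\sum_{y\in T}b_y>2\ell\omega$, then the sum of $b_{y_1}\cdots b_{y_\ell}$ over ordered tuples of distinct elements of $T$ is at least $(\ell\omega)^\ell$. The expectation of that sum is at most $(4^j\alpha^{-2})^\ell d^{-2}$. Markov's inequality and a union bound exclude this event for all $x$, with high probability.

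Let $\Gamma_T$ be the restriction of $\Gamma$ to $T\times T$, and let $\Gamma_0$ be its block-diagonal part along the components. Their difference is symmetric, and we have just bounded its absolute row sums. Hence
$$\|\Gamma_T-\Gamma_0\|\le2\ell\omega=\alpha^4.\tag{11}$$

Work on the event that these conclusions and the approximation in Lemma 1 hold, and that $\|W\|=O(\eta)$. Then $\|A\|=O(1)$. Suppose that $\lambda=\lambda_{\max}(EAE)$ exceeds $\alpha$, and let $\phi$ be a corresponding unit eigenvector. The vector $\chi=AE\phi/\lambda$ is supported on $T$, has norm $O(1/\alpha)$, and satisfies $E\chi=\phi$. Thus
$$\chi^T\Gamma\chi=1,\qquad\chi^T\Gamma A\Gamma\chi=\lambda.$$
Both forms involve only $\Gamma_T$, and both split over the components when it is replaced by $\Gamma_0$. Write $\chi_B$ for the restriction of $\chi$ to $B$. Applying (11) to $\chi$ and to each $\chi_B$ gives
$$\sum_B\|E\chi_B\|^2=1+O(\alpha^2),\qquad\sum_B(E\chi_B)^TEAE(E\chi_B)=\lambda+O(\alpha^2).$$
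Some $E\chi_B$ therefore has Rayleigh quotient at least $\lambda-O(\alpha^2)$.

For each connected set $B$ of $G'$ with $|B|<\ell$, take an $\alpha$-net of the unit ball of $\operatorname{span}\{Ee_x:x\in B\}$. Let $\mathcal V$ consist of zero and the images of these nets under $E$. This family is deterministic and has size $O(d)$ for fixed $\alpha,j$. Whether or not $\lambda>\alpha$, we have shown that
$$\lambda_{\max}(E\,\mathcal D(W)E)\le\max_{\psi\in\mathcal V}\psi^T\mathcal D(W)\psi+O(\alpha)\eta.\tag{12}$$
The constant in $O(\alpha)$ does not depend on $\alpha$ or $j$.

*The variance of a test vector.* Let $\psi=(u,v)\in\mathcal V$. Then $\|\psi\|\le1$, $\|S\psi-\rho\psi\|\le\theta$, and
$$\psi^T\mathcal D(W)\psi=u^TW^+v+u^TW^-v.$$
Put $\bar u_x=u_x^2\sqrt{p/\pi_x}$ and $\bar v_y=v_y^2\sqrt{p/\pi_y}$. On (3), formulas (6) and (7) bound the predictable variations of these two martingales by $(1+K\eta)F_\pm/(mp)$, where $F_\pm\in[0,1]$ and
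$$F_+=\bar u^TL\bar v-\sum_x\frac p{\pi_x}u_x^2(Lv)_x^2,\qquad F_-=\bar u^TL\bar v-\sum_y\frac p{\pi_y}v_y^2(L^Tu)_y^2 .$$

Since $Lv=Mv+\sqrt\pi\,(\sqrt\pi^{\,T}v)$ and $\|Mv-\rho u\|\le\theta$, the first subtracted sum equals $\rho^2\|\bar u\|^2+O(\theta+\sqrt p)$. The second similarly equals $\rho^2\|\bar v\|^2+O(\theta+\sqrt p)$. Also $\bar u^TL\bar v\le\rho\|\bar u\|\|\bar v\|+p$. Using $\|\bar u\|\le\|u\|^2$, $\|\bar v\|\le\|v\|^2$ and $p\to0$, we obtain
$$F_++F_-\le\rho(1-\rho)(\|u\|^4+\|v\|^4)+O(\theta).$$
Both $\rho\|u\|^2$ and $\rho\|v\|^2$ are within $\theta$ of $u^TMv$, and $\|u\|^2+\|v\|^2\le1$. Therefore
$$F_++F_-\le\tfrac12\rho(1-\rho)+O(\theta).\tag{13}$$

The increments are at most $2\eta^2/\log d$. By the scalar case of (4), the probability that (3) holds and
$$u^TW^\pm v>\eta\sqrt{2(1+\theta)(F_\pm+\theta)}$$
is at most $d^{-1-\theta+o(1)}$. Take a union bound over $\mathcal V$, and use (13) with $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. With high probability, the maximum in (12) is at most $(\sqrt{2\rho(1-\rho)}+O(\sqrt\theta))\eta$.

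Together with (10), this proves the upper estimate with $O(\alpha+\sqrt\theta)$ in place of $\beta$, outside an event of probability $O(\alpha)+o(1)$. Since $\alpha$ and $\theta$ can be arbitrarily small, the proposition follows. $\square$

A larger lag has fewer observations, but its smaller singular value more than compensates for them.

*Proof of Theorem 2(i) and of the upper bound in regime (A).* Apply Proposition 1 to $P^k$ for the finitely many lags $k\le1/g$. At lag $k$ we have $\eta\sim\sqrt{k\log d/(np)}$, which is of order $\varepsilon$. Larger lags contribute less than $g$. The lower estimate in the proposition thus gives $\hat\gamma_n\le(1+o(\varepsilon))\gamma$.

Let $k$ attain $\gamma$. Then $k\le1/g$ and $1-\rho_k^2=k\gamma$, so $\rho_k\le s$. By the upper estimate, the relative deficit of the candidate at this lag is at most $o(\varepsilon)$ plus
$$\frac{2\rho_k}{k\gamma}\sqrt{\frac{2\rho_k(1-\rho_k)k\log d}{np}}=\sqrt{\frac{8\rho_k^3}{1+\rho_k}\cdot\frac{\log d}{np\gamma}}\le2\varepsilon\sqrt{\frac Nn}.$$
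Here we used that $x^3/(1+x)$ is increasing. Hence, with high probability,
$$1-\frac{2\varepsilon}{\sqrt a}-o(\varepsilon)\le\frac{\hat\gamma_n}\gamma\le1+o(\varepsilon).$$
This range lies within $[1-\varepsilon,1+\varepsilon]$ if $a>4$. After multiplication by $1+\varepsilon/\sqrt a$, it does so if $a>1$. Section 2 removes the stationarity assumption for Theorem 1. $\square$

## 4 A product estimator for gaps near one

The next proposition estimates the top eigenvalue of a mean matrix. Its variance parameter is $\|\mathbb E\,Z\otimes Z\|$. In our application this can be much smaller than the parameter $\|\mathbb EZ^2\|$ of the usual matrix concentration inequalities.

**Proposition 2 (Top eigenvalue from an ordered product).** *Let $Z,Z_1,Z_2,\dots$ be independent, identically distributed, bounded real symmetric $D\times D$ matrices. Let $\nu$ be an independent Poisson variable with mean $m$, and let $v>0$ satisfy $\|\mathbb E\,Z\otimes Z\|\le mv$. There is a function $\hat\lambda$ of $m,v,Z_1,\dots,Z_\nu$ such that, as $D\to\infty$,*
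$$|\hat\lambda-\lambda_{\max}(\mathbb EZ)|\le(1+o(1))\sqrt{\tfrac12v\log D}$$
*with probability $1-o(1)$. Both error terms depend only on $D$.*

*Proof.* Write $H=\mathbb EZ$ and $\lambda=\lambda_{\max}(H)$, and let $u$ be a unit eigenvector for $\lambda$. For $\zeta\in\mathbb C$, put
$$\Psi(\zeta)=(I+\zeta Z_1/m)\cdots(I+\zeta Z_\nu/m).$$
Independence and the Poisson generating function give $\mathbb E\Psi(\zeta)=e^{\zeta H}$ and
$$\mathbb E\big[\Psi(\zeta)\otimes\overline{\Psi(\zeta)}\big]=\exp\Big(\zeta H\otimes I+\bar\zeta I\otimes H+\frac{|\zeta|^2}m\,\mathbb E\,Z\otimes Z\Big).$$
For $\operatorname{Re}\zeta\ge0$, the Hermitian part of the exponent is at most $(2\lambda\operatorname{Re}\zeta+v|\zeta|^2)I$, which bounds the norm of the exponential. Testing against $u\otimes u$ and $\sum_ie_i\otimes e_i$ gives
$$\mathbb E|u^T\Psi(\zeta)u|^2\le e^{2\lambda\operatorname{Re}\zeta+v|\zeta|^2},\qquad\mathbb E\|\Psi(\zeta)\|_F^2\le De^{2\lambda\operatorname{Re}\zeta+v|\zeta|^2}.\tag{14}$$

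Set
$$\tau=\sqrt{\frac{\log D}{2v}},\qquad x_0=\frac{1}{\sqrt v\,(\log D)^{1/4}},\qquad\theta=\frac{x_0}\tau=\frac{\sqrt2}{(\log D)^{3/4}}.$$
Harmonic measure in the strip $0<\operatorname{Re}\zeta<\tau$, seen from $x_0$, has masses $1-\theta$ and $\theta$ on the left and right sides. Let $\mu_0,\mu_1$ be these two parts, normalized to probability measures in the imaginary coordinate. Define
$$\Phi=\int\|\Psi(\tau+iy)\|_F^2\,e^{-vy^2}\mu_1(dy),\qquad\hat\lambda=\frac{\log\Phi-\frac12\log D}{2\tau}.$$
Since $v\tau^2=\frac12\log D$, Markov's inequality and (14) show that, with probability $1-o(1)$,
$$\log\Phi\le2\lambda\tau+\tfrac32\log D+\log\log D.\tag{15}$$

For the opposite bound, consider
$$h(\zeta)=u^T\Psi(\zeta)u\;e^{-\lambda\zeta+v\zeta^2/2}.$$
Because $\Psi$ is a polynomial, $h$ is entire and bounded on the closed strip. Put $I_0=\int|h(iy)|^2\mu_0(dy)$ and $I_1=\int|h(\tau+iy)|^2\mu_1(dy)$. Subharmonicity of $\log|h|$, as in [5], and Jensen's inequality give
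$$2\log|h(x_0)|\le(1-\theta)\log I_0+\theta\log I_1.$$

The variable $e^{-\lambda x_0}u^T\Psi(x_0)u$ has mean one and variance at most $e^{vx_0^2}-1=o(1)$. Also $\mathbb EI_0\le1$ by (14). With probability $1-o(1)$ we therefore have $|h(x_0)|\ge1/2$ and $I_0\le\log D$, whence
$$\log I_1\ge-\theta^{-1}\log(4\log D)=-o(\log D).$$
Finally, $I_1\le e^{-2\lambda\tau+v\tau^2}\Phi$, so
$$\log\Phi\ge2\lambda\tau-\tfrac12\log D-o(\log D).$$
Together with (15), this gives $|\hat\lambda-\lambda|\le(1+o(1))\log D/(2\tau)$, as claimed. $\square$

*Proof of the upper bound in regime (B).* For large $d$ we have $\gamma=1-\rho^2$, where $\rho=\rho_1\le s$. Let $n\sim aN$, fix $1<a'<a$, and put $m=a'N$. The target accuracy for $\rho$ is
$$\Delta=\sqrt{\frac{s\log d}{2mp}}\sim\frac{\varepsilon}{2s\sqrt{a'}}=o(s).$$

Let $\mu$ be the empirical law of the first $\lceil\sqrt s\,n\rceil=o(n)$ states. By (3), with high probability $|\mu_x/\pi_x-1|\le\eta_0$ for all $x$, where $\eta_0=O(\Delta s^{-3/4})$ is known. Thus $\eta_0\to0$ and $s\eta_0=o(\Delta)$. Condition on an initial segment with this property.

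Draw $x\sim\mu$ and $y\sim P(x,\cdot)$, and define
$$J=I-\sqrt\mu\sqrt\mu^{\,T},\qquad Z=\mathcal D\Big(\frac{Je_xe_y^T}{\sqrt{\mu_x\mu_y}}\Big).$$
Second moments and variances under $\mu$ are within a factor $1\pm\eta_0$ of those under $\pi$. Hence
$$\lambda_{\max}(\mathbb EZ)=\|JD_\mu^{1/2}PD_\mu^{-1/2}\|=\sup_{f\ne0}\sqrt{\frac{\operatorname{Var}_\mu(Pf)}{\mu(f^2)}}=\rho(1+O(\eta_0))=\rho+o(\Delta).$$

Let $Z_0$ be defined like $Z$, with $J$ omitted. Then $\mathbb E\,Z\otimes Z$ is an orthogonal compression of $\mathbb E\,Z_0\otimes Z_0$. Put $V_{xy}=P_{xy}/\mu_y$. On the span of the vectors $e_i\otimes e_i$, the operator $\mathbb E\,Z_0\otimes Z_0$ acts as $\mathcal D(V)$. It exchanges $e_x\otimes e_{d+y}$ and $e_{d+y}\otimes e_x$ with weight $V_{xy}$, and annihilates the remaining basis vectors. Its norm is therefore $\|V\|$.

The matrix $M=D_\pi^{1/2}PD_\pi^{-1/2}-\sqrt\pi\sqrt\pi^{\,T}$ has norm $\rho$, and
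$$V=\big(\mathbf 1\mathbf 1^T+D_\pi^{-1/2}MD_\pi^{-1/2}\big)D_\pi D_\mu^{-1}.$$
Proposition 2 thus applies with $D=2d$ and
$$v=\frac{d+s/p}{(1-\eta_0)m}\sim\frac s{mp}.$$
Let $\hat\rho$ be its output, clipped to $[0,s]$. With high probability,
$$|(1-\hat\rho^2)-\gamma|\le2s|\hat\rho-\rho|\le(2+o(1))s\Delta=(1+o(1))\frac{\varepsilon}{\sqrt{a'}}<\varepsilon\gamma .$$

It remains to obtain the pairs $(x,y)$ from the trajectory. Draw $\nu$ and $x_1,\dots,x_\nu$ with auxiliary randomness. Take $y_t$ to be the next unused entry in the successor list of $x_t$, formed after the initial segment. With infinite lists, the pairs have exactly the required law. The number of requests at $x$ is Poisson with mean $m\mu_x$. Since $mp/\log d\to\infty$, it is $(1+o(1))m\pi_x$ for all $x$ with high probability. By (3), the observed path supplies $(1-o(1))n\pi_x$ entries, which suffices because $a'<a$. If some $\mu_x$ vanishes or a list runs out, output $1$.

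Finally, replace the output by its conditional median given the trajectory. This median succeeds whenever the conditional success probability exceeds $1/2$. The failure probability at most doubles, and the estimator is no longer randomized. $\square$

## 5 The minimax lower bound

Each alternative changes a single row of the transition matrix. Distinct alternatives then have uncorrelated likelihood ratios, despite the dependence along the path.

*Proof of the lower bound in Theorem 1.* Let $n\sim aN$ with $a<1$. Fix $b>1$ and $a_1$ with $ab^2<a_1<1$, and put
$$\Delta=\frac{bg\varepsilon}s,\qquad q=\frac p{1-p}.$$
In both regimes $\Delta=o(s(1-s))$ and $q=o(s)$. Let $w_i=q$ for $i<d$ and $w_d=1-(d-1)q$. The assumption $p\le1/(d+1)$ gives $w_d\ge q$.

Define
$$P_0(x,\cdot)=(s-\Delta)\delta_x+(1-s+\Delta)w.$$
For $1\le i<d$, obtain $P_i$ by replacing row $i$ with $s\delta_i+(1-s)w$.

A chain with rows $s_x\delta_x+(1-s_x)w$ is reversible, with stationary law proportional to $w_x/(1-s_x)$. Thus $P_0$ has stationary law $w$. Under $P_i$, for large $d$, each state $x$ has mass at least
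$$\frac{w_x}{1+q\Delta/(1-s)}\ge\frac{w_x}{1+q}\ge p,\tag{16}$$
and state $i$ has mass $(1+o(1))p$.

Every nontrivial eigenvalue of $P_0$ equals $s-\Delta$. For $P_i$, this eigenvalue persists on the functions that vanish at $i$ and have $w$-mean zero, a space of dimension $d-2$. The trace identifies the remaining nontrivial eigenvalue as $s-q\Delta$. The gaps of $P_0$ and of every $P_i$ are therefore
$$\gamma_0=1-(s-\Delta)^2,\qquad\gamma_1=1-(s-q\Delta)^2.$$
Both are at least $g$, so all the chains belong to $\mathcal C(d,p,g)$. Both are asymptotic to $g$, and $\gamma_0-\gamma_1\sim2bg\varepsilon$. Since $b>1$, for large $d$,
$$(1+\varepsilon)\gamma_1<(1-\varepsilon)\gamma_0.\tag{17}$$

Start every model from $w$. Let $\Lambda_i$ be the likelihood ratio of the path under $P_i$ against $P_0$. For $i\ne j$, the product $\Lambda_i\Lambda_j$ is the likelihood ratio of the chain with both rows replaced. Hence
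$$\mathbb E_0\Lambda_i\Lambda_j=1.\tag{18}$$

Only steps from $i$ contribute to $\Lambda_i$, and only through whether the chain stays at $i$. Under $P_i$ the staying probability is $h=s+(1-s)q$, and under $P_0$ it is $h-(1-q)\Delta$. We have $h(1-h)\sim s(1-s)$. By Taylor expansion, the log-likelihood ratio of one such step has, under $P_i$, mean
$$\kappa\sim\frac{\Delta^2}{2s(1-s)}$$
and variance $O(\kappa)$. Using (1) and $g=(1-s)(1+s)$, we find
$$np\kappa\sim ab^2\log d.$$

By (16), the initial law is at most twice the stationary law of $P_i$. Thus (2) shows that, with high probability under $P_i$, there are at most $(1+o(1))np$ steps from $i$. Apply Kolmogorov's maximal inequality to that many entries of its successor list. Their log-likelihood ratios have total variance $O(\log d)$, so
$$\mathbb P_i(\Lambda_i\le d^{a_1})\to1,$$
uniformly in $i$.

Put $\Lambda_i'=\Lambda_i\mathbf 1\{\Lambda_i\le d^{a_1}\}$. Let $\bar\Lambda$ and $\bar\Lambda'$ be the averages over $i<d$. Then $\mathbb E_0\bar\Lambda'\to1$, while (18) gives
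$$\mathbb E_0(\bar\Lambda')^2\le1+\frac{d^{a_1}}{d-1}\to1.$$
So $\bar\Lambda'\to1$ in $L^2$. Since $\bar\Lambda-\bar\Lambda'$ is nonnegative with mean tending to zero, $\mathbb E_0|\bar\Lambda-1|\to0$. The path law under $P_0$ is therefore within $o(1)$ in total variation of the average of the alternative path laws.

By (17), no output succeeds under both $P_0$ and an alternative. The success probabilities under $P_0$ and under the mixture thus sum to at most $1+o(1)$. For some chain and some deterministic initial state, the success probability is at most $1/2+o(1)$. An estimator may ignore observations, so all shorter trajectories are excluded as well. This completes the proof of Theorem 1. $\square$

## A Two examples for the plug-in statistic

Both examples have stationary law $\pi_i=p$ for $i<d$, with the remaining mass at $d$. The counts below are those at lag one. By the first fact in Section 2,
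$$\sigma_2(\hat L_1)=\big\|\hat L_1-\sqrt r\sqrt c^{\,T}/n\big\|.\tag{19}$$

In the first example, the statistic reacts to the largest of $d-1$ independent fluctuations.

*Proof of Theorem 2(ii).* Take $P(x,\cdot)=s\delta_x+(1-s)\pi$, which is reversible and has gap $g$. Put $\eta=\sqrt{\log d/(np)}$. By (19), $\sigma_2(\hat L_1)$ is at least the empirical correlation of $\mathbf 1\{X_{t-1}=i\}$ and $\mathbf 1\{X_t=i\}$. Since $|r_i-c_i|\le1$, on (3) this gives, for every $i<d$,
$$\sigma_2(\hat L_1)\ge\frac{C_{ii}-r_ic_i/n}{\sqrt{r_ic_i(1-r_i/n)(1-c_i/n)}}=\frac{C_{ii}/r_i-p}{1-p}+o(\eta).$$

The self-loop indicators in list $i$ are independent Bernoulli variables with mean $h=s+(1-s)p$. Fix $a/4<b<1$ and let $m_0=\lfloor(1-K\eta)np\rfloor$. We have $\log d=o(m_0)$. By the binomial moderate deviation estimate, the sum of the first $m_0$ indicators exceeds its mean by $\sqrt{2bm_0h(1-h)\log d}$ with probability $d^{-b+o(1)}$. Independently, by Kolmogorov's inequality, the centered partial sums of the next $\lceil3K\eta np\rceil$ indicators stay within $\sqrt{np}$ of zero with probability $1-O(\eta)$.

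The lists are independent, so with high probability both events occur for some $i<d$. On (3), we then have
$$\sigma_2(\hat L_1)\ge s+\big(\sqrt{2bs(1-s)}-o(1)\big)\eta .$$
The candidate at lag one is thus at most $g\big(1-(2\sqrt{b/a}-o(1))\varepsilon\big)<(1-\varepsilon)g$.

For $2\le k\le2/g$, Proposition 1 shows that the candidate converges in probability to $(1-s^{2k})/k\le g(1+s^2)/2<g$. Larger lags contribute at most $g/2$. Hence $\hat\gamma_n<(1-\varepsilon)g$ with high probability. $\square$

In the second example, one rare state spreads its outgoing mass over many others. The squared sampling errors in its row then exceed the signal.

*Proof of Theorem 2(iii).* Here $s=1/(2\sqrt d)$. Let $U=\{2,\dots,d-1\}$. Let $\phi$ and $\psi$ be the indicators of $\{1\}$ and $U$, centered and normalized in $L^2(\pi)$, and define
$$P_{xy}=\pi_y\big(1+s\,\phi(x)\psi(y)\big).$$
Since $\phi(x)\psi(y)\ge-(1+o(1))\sqrt d$, all entries are positive for large $d$. The chain has stationary law $\pi$ and $\rho_1=s$, so its gap is $g$. Moreover,
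$$P(1,U)=\pi(U)+(1+o(1))s\sqrt d\to1/2.$$

For $n\ge N$, with high probability (3) holds and $\sum_{y\in U}C_{1y}=(1/2+o(1))r_1$. Bound the norm in (19) from below by the norm of the first row, and use $C_{1y}^2\ge C_{1y}$. For $n\le d^3$, this gives
$$\sigma_2(\hat L_1)^2\ge\sum_{y\in U}\frac{C_{1y}}{r_1c_y}-\frac{r_1}n\ge\frac{1/2-o(1)}{np}-2p\ge\frac{1/2-o(1)}d .$$
The other lags contribute at most $1/2$. Therefore $\hat\gamma_n\le1-(1/2-o(1))/d$, whereas $(1-\varepsilon)g=1-(1/4+o(1))/d$. $\square$

The relative error in this example is at least of order $\varepsilon\log d$. Unlike in regime (A), no multiplier of the form $1+O(\varepsilon)$ can repair it.
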